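# Output Schedules and Sample Sizes for Identifying Finite-Memory Systems in White Noise of Unknown Variance

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A station that sounds a propagation path records the signal it sent and the signal that returned, both in noise. Holmes (Ref. 1) modeled the path as a linear system of memory $\ell$ and gave two recursions for identifying it. The first is biased by the input noise. The second is consistent, but must be told the variance of that noise. He attributed the difficulty to the structural regression paradox (see Ref. 2).

Both recursions use every input sample, but read the output only at times $\ell,2\ell,3\ell,\dots$. This article asks what other reading times can achieve when the noise variances are unknown, and how many readings are then needed.

Let $d=\ell-1\ge1$, and let

$$v_m=\sum_{j=0}^{d}\phi_ju_{m-j},\qquad u'_m=u_m+\epsilon_m,\qquad v'_m=v_m+\delta_m .$$

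Write $\Phi(w)=\sum_j\phi_jw^j$, and let $R$ be the covariance matrix of $(u_m,\dots,u_{m-d})$. For a fixed $K\ge2$, we impose the following conditions.

(a) The real sequences $u,\epsilon,\delta$ are stationary and mutually independent, with zero means and finite fourth moments. The noises $\epsilon,\delta$ are white, with unknown variances $\sigma_\epsilon^2,\sigma_\delta^2$.

(b) Each sequence $x\in\{u,\epsilon,\delta\}$ has spectral density at most $K$, and $\sum_{i,j,k}|\operatorname{cum}(x_0,x_i,x_j,x_k)|\le K$. Densities are normalized so that white noise has density equal to its variance.

(c) $R\ge I/K$.

(d) $\|\phi\|\ge1/K$, and $|\Phi|\le K$ on the unit circle.

The observer has the whole record $u'$, together with $v'_m$ for $m$ in a *schedule* $\Lambda$ of $N$ integers, fixed in advance. Put

$$\Lambda_k=\{m\in\Lambda:m-k\in\Lambda\},\qquad n_k=|\Lambda_k| .$$

Thus $n_k=n_{-k}$ counts the pairs of readings $k$ steps apart. Holmes's schedule has $n_1=\dots=n_d=0$.

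A pure delay with white Gaussian input is subject to the paradox under every schedule, so we need a measure of departure from a pure delay. With $\langle\cdot\rangle$ denoting the average over the unit circle, define the *distortion* by

$$D(\phi)^2=\Big\langle\,\big|w\Phi'/\Phi-\langle w\Phi'/\Phi\rangle\big|^2\Big\rangle ,$$

and set $D(\phi)=\infty$ if $\Phi$ has a zero on the circle. The square $D(\phi)^2$ is the variance of the group delay plus the mean square slope of the logarithmic gain. It vanishes exactly for multiples of pure delays. Our object of study is

$$\mathcal E(\Lambda,D)=\inf_{\hat\phi}\ \sup\ E\|\hat\phi-\phi\|^2,$$

where the infimum is over all estimates and the supremum is over models satisfying Conditions (a)–(d) and $D(\phi)\ge D$.

There are two main results.

* For an arbitrary schedule, the distortion needed to reach a given accuracy is an explicit sum formed from $n_1,\dots,n_d$. This holds up to constant factors in distortion and accuracy, for $D\le1$ (Theorem 3).
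* For consecutive readings, $\mathcal E$ is determined up to factors independent of $\ell$, $N$ and $D$, provided $D/d$ stays below a fixed number less than $1/2$ (Theorem 4). In particular, for fixed $D$, large $d$ and $N\ge2d$,

$$\mathcal E\asymp\min\Big\{1,\ \frac1N\Big(\frac{\sqrt2\,d}{\pi D}\Big)^{2d}\Big\},\tag{1}$$

and no schedule of $N$ readings improves this order. For $D=\theta d$, the number of readings needed for small error is exponential in $\ell$ if $\theta<1/2$ and polynomial if $\theta>1/2$.

Conditions for identifiability from complete records are given in Refs. 3 and 4, and Cramér–Rao bounds for a given system in Ref. 5. Reference 6 gives finite-sample upper bounds that use instrumental variables or an estimate of the noise covariance. Exponential lower bounds are known for poorly excited state-space systems (Ref. 7). The hard systems here have white input, and become easy once $\sigma_\epsilon^2$ is known. We know of no earlier result that determines how the minimax error in the present problem depends on the memory or the schedule.

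Below, $c$ and $C$ are positive constants depending only on $K$, unless stated otherwise. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$.

## 2. Development of the Estimate

We compute a bias-compensated solution for every trial value of the noise variance, and choose among these solutions by examining their residuals. This is the plan of the Frisch scheme (Ref. 8). The selection rule below is designed to lose no factor depending on $\ell$.

Write $s=\sigma_\epsilon^2$ and $X_m=(v'_m,u'_m,\dots,u'_{m-d})^T$. For $|k|\le d$, let

$$\hat M_k=\frac1{n_k}\sum_{m\in\Lambda_k}X_mX_{m-k}^T,\qquad M_k=E\hat M_k .$$

Lags with $n_k=0$ are omitted from the estimate and its analysis. For $\psi\in\mathbb R^\ell$, let $\tilde\psi=(1,-\psi^T)^T$ and $\Psi(w)=\sum_j\psi_jw^j$. Define

$$\gamma_k(\phi,\psi)=\sum_j\phi_{j+k}\psi_j,\qquad \Gamma(w)=\sum_{|k|\le d}\gamma_kw^k=\Phi(w)\Psi(1/w).$$

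The residual $\tilde\phi^TX_m=\delta_m-\sum_j\phi_j\epsilon_{m-j}$ does not involve $u$. Therefore, for every $\psi$,

$$\tilde\phi^TM_k\tilde\psi=s\,\gamma_k(\phi,\psi),\qquad k\ne0.\tag{2}$$

Let $\hat A$ be the lower right $\ell\times\ell$ block of $\hat M_0$, and let $\hat b$ be the column to its left. Their means are $A=R+sI$ and $b=R\phi$. On the interval

$$T=\{t\in[0,K]:\hat A-tI\ge I/(2K)\}$$

put $y(t)=(\hat A-tI)^{-1}\hat b$. This is a batch form of Holmes's second algorithm with trial variance $t$. Guided by Eq. (2), define

$$B_k(t,t')=\tilde y(t)^T\hat M_k\,\tilde y(t')-t\,\gamma_k(y(t),y(t')).$$

Since $\hat M_{-k}=\hat M_k^T$, we have the exact identity

$$B_k(t,t')-B_{-k}(t',t)=(t'-t)\,\gamma_k(y(t),y(t')).\tag{3}$$

For any sequence indexed by the lags, write

$$|B|_*=\sum_{k=1}^d\frac{\sqrt{n_k}}{\min(k,\ell-k)^2}\big(|B_k|+|B_{-k}|\big).\tag{4}$$

Let $\hat s$ be the least minimizer over $T$ of

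$$H(t)=\max_{t'\in T}|B(t,t')|_* .$$

The estimate $\hat\phi$ is the projection of $y(\hat s)$ onto the ball of radius $K$, or zero if $T$ is empty. It requires no knowledge of $D$, and its squared error never exceeds $4K^2$.

## 3. The Estimate Error

The error is controlled by

$$\kappa(\phi)=\inf\{|\gamma(\phi,\psi)|_*:\ \gamma_0(\phi,\psi)=1\},$$

the least weighted intersymbol interference left by an equalizer $\Psi(1/w)$ with $\ell$ taps.

**Theorem 1.** If Conditions (a)–(d) hold, then for every schedule

$$E\|\hat\phi-\phi\|^2\le C\big(\kappa(\phi)^{-2}+\ell^4/N\big).$$

*Proof.* We first bound $W_k=\hat M_k-M_k$. Let $\xi$ list the finitely many values of $u,\epsilon,\delta$ involved. Its covariance matrix $\Sigma$ has norm at most $K$. For a fixed matrix $Z$,

$$\operatorname{Var}(\xi^TZ\xi)=\operatorname{tr}(Z\Sigma Z^T\Sigma)+\operatorname{tr}(Z\Sigma Z\Sigma)+\sum Z_{ij}Z_{i'j'}\operatorname{cum}(\xi_i,\xi_j,\xi_{i'},\xi_{j'}).$$

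By Conditions (a) and (b), the cumulants form a symmetric matrix, indexed by pairs, whose absolute row sums are at most $K$. The variance is therefore at most $(2K^2+K)\|Z\|_F^2$.

Let $f$ be $\tilde\phi$ or a coordinate vector, and let $g$ be any fixed vector. The matrix $Z_1$ taking $\xi$ to $(f^TX_m)_{m\in\Lambda_k}$ has norm at most $1+K$, by Condition (d). The matrix $Z_2$ taking $\xi$ to $(g^TX_{m-k})_{m\in\Lambda_k}$ has $n_k$ rows, each of norm at most $C\|g\|$. Taking $Z=Z_1^TZ_2/n_k$, and then summing over coordinate vectors, gives

$$E(f^TW_kg)^2\le C\|g\|^2/n_k,\qquad E\|W_k\|^2\le C\ell^2/n_k.\tag{5}$$

The bound on the rows also gives $E(g^TX_m)^2\le C\|g\|^2$, and hence $\|M_k\|\le C$.

Let $\Omega$ be the event $\|W_0\|\le\eta/\ell$, where $\eta\le1/(4K)$ is a sufficiently small constant depending on $K$. By Eq. (5), its complement has probability at most $C\ell^4/N$.

On the nonrandom interval

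$$T_0=\{t\in[0,K]:A-tI\ge I/(4K)\}$$

put $z(t)=(A-tI)^{-1}b$. Then $z(s)=\phi$, and $z$ and its derivative have norm at most $C$. On $\Omega$ we have $s\in T\subset T_0$ and

$$\|y(t)-z(t)\|\le C\|W_0\|,\qquad t\in T.\tag{6}$$

Let $P$ be the matrix that deletes the first coordinate, and set $e=y(s)-\phi$. Then $e=(\hat A-sI)^{-1}PW_0\tilde\phi$. With $h=R^{-1}PW_0\tilde\phi$, it follows that $\|e-h\|\le C\|W_0\|^2$ on $\Omega$. By Eq. (5), $E(g^Th)^2\le C\|g\|^2/N$ for every fixed $g$.

For $k\neq0$, Eq. (2) gives

$$B_k(s,t)=\tilde y(s)^TW_k\tilde y(t)-e^TPM_k\tilde y(t)-s\gamma_k(e,y(t)).$$

We compare $B_k(s,t)$ and $\gamma_k(e,y(t))$, respectively, with

$$U_k(t)=\tilde\phi^TW_k\tilde z(t)-h^TPM_k\tilde z(t)-s\gamma_k(h,z(t)),\qquad V_k(t)=\gamma_k(h,z(t)).$$

On $\Omega$, uniformly for $t\in T$, both differences are at most

$$C\|W_0\|(\|W_k\|+\|W_0\|)\le C(\|W_k\|+\|W_0\|)/\ell .$$

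The right side has mean square at most $C/n_k$, since $n_k\le N$.

At each $t\in T_0$, the variables $U_k,V_k$ and their derivatives in $t$ also have mean square at most $C/n_k$. So do their maxima over $T_0$, because

$$\max_{T_0}|U_k|\le|U_k(s)|+\int_{T_0}|U_k'(t)|\,dt,$$

and likewise for $V_k$. The numbers $\min(k,\ell-k)^{-2}$ in Eq. (4) have a bounded sum. Minkowski's inequality now shows that

$$Y=2H(s)+K\max_{t\in T}|\gamma(e,y(t))|_*$$

satisfies $E[Y^2;\Omega]\le C$.

On $\Omega$, Eq. (3) and the choice of $\hat s$ give

$$|\hat s-s|\,|\gamma(y(s),y(\hat s))|_*\le H(s)+H(\hat s)\le2H(s).$$

Consequently $|\hat s-s|\,|\gamma(\phi,y(\hat s))|_*\le Y$.

For $t\in T_0$, the symmetric matrix $(A-tI)^{-1}R$ has all eigenvalues at least $1/(2K^2)$. Thus $\phi^Tz(t)\ge1/(2K^4)$. For small $\eta$, Eq. (6) then gives $\gamma_0(\phi,y(\hat s))\ge1/(4K^4)$, so that $|\hat s-s|\le CY/\kappa(\phi)$. Finally,

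$$\|y(\hat s)-\phi\|\le C|\hat s-s|+C\|W_0\| .$$

Projection does not increase this error. Squaring, averaging, and adding the contribution of the complement of $\Omega$ proves the theorem. ∎

If $s$ is known, the same proof with $\hat s=s$ gives error at most $C\ell^4/N$ under any schedule. The next result limits every estimate when the variances are unknown. It uses Le Cam's two-point method (Ref. 9).

**Theorem 2.** Let $\|\phi\|=1$, and put

$$J(\phi)=\sum_{k=1}^dn_k\,\gamma_k(\phi,\phi)^2 .$$

If $|\Phi|^2\le2$ on the unit circle and $D(\phi)\ge D$, then

$$\mathcal E(\Lambda,D)\ge\tfrac1{72}\min\{1,1/J(\phi)\}.$$

*Proof.* For $1\le\lambda\le4/3$, take the system $\lambda\phi$ and independent white Gaussian sequences with

$$\sigma_u^2=1/\lambda,\qquad\sigma_\epsilon^2=2-1/\lambda,\qquad\sigma_\delta^2=2-\lambda.\tag{7}$$

These models satisfy Conditions (a)–(d) and have the same distortion. In all of them, $u'$ is white with variance 2, $v'_m$ has variance 2, and $E[v'_mu'_{m-j}]=\phi_j$. Only the covariances $E[v'_mv'_{m-k}]=\lambda\gamma_k(\phi,\phi)$, $k\ne0$, depend on $\lambda$.

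Input samples occurring in no $X_m$ with $m\in\Lambda$ are independent of the other data and have a fixed law, so they may be discarded. The covariance matrices of the remaining data satisfy $\Sigma_1\ge I$ and $\Sigma_\lambda\ge\frac23I$. Their difference $\Delta$ has $\|\Delta\|_F^2=2(\lambda-1)^2J$. The two Kullback–Leibler divergences between the laws have sum

$$\tfrac12\operatorname{tr}(\Sigma_1^{-1}\Delta\Sigma_\lambda^{-1}\Delta)\le\tfrac32(\lambda-1)^2J .$$

Choose $\lambda-1=\frac13\min\{1,J^{-1/2}\}$. By Pinsker's inequality, the total variation distance is at most $12^{-1/2}<1/2$.

Every vector $x$ satisfies $\|x-\phi\|^2+\|x-\lambda\phi\|^2\ge(\lambda-1)^2/2$. Integrating against the smaller of the two densities shows that one of the two mean square errors is at least $(\lambda-1)^2/8$. ∎

Under Holmes's schedule, $J(\phi)=0$ for every unit vector $\phi$, and the models of Eq. (7) produce identically distributed data. No other processing of his readings can therefore remove the paradox.

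## 4. Arbitrary Schedules

It remains to find how much distortion is compatible with small coefficients $\gamma_k$. For $0<r\le1$, we use the submultiplicative norm $\|\Gamma\|_r=\sum_k|\gamma_k|r^{-|k|}$ on Laurent series.

**Lemma 1.** If $\Gamma(w)=\sum_{|k|\le d}\gamma_kw^k$ has $\gamma_0=1$ and $\|\Gamma-1\|_r<1$, then

$$\Gamma(w)=\beta\prod_{j=1}^d(1-a_j/w)(1-b_jw),\qquad|a_j|,|b_j|<r,\tag{8}$$

where some $a_j,b_j$ may vanish. If also $\Gamma(w)=\Phi(w)\Psi(1/w)$, there are sets $I_1,I_2\subset\{1,\dots,d\}$ such that

$$D(\phi)^2=\sum_{k\ge1}\big(|p_k|^2+|q_k|^2\big),\qquad p_k=\sum_{j\in I_1}a_j^k,\quad q_k=\sum_{j\in I_2}b_j^k.\tag{9}$$

*Proof.* We have $|\Gamma-1|<1$ on the annulus $r\le|w|\le1/r$. The polynomial $w^d\Gamma$ therefore has no zeros there and, by Rouché's theorem, exactly $d$ zeros in $|w|<r$. Its degree is at most $2d$, which gives Eq. (8).

The nonzero zeros of $\Phi$ are zeros of $\Gamma$, counting multiplicity. So $\Phi$ is a monomial times some of the factors in Eq. (8), and

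$$w\Phi'/\Phi=\text{constant}+\sum_{k\ge1}(p_kw^{-k}-q_kw^k).$$

Parseval's identity gives Eq. (9). ∎

For an accuracy $0<\tau\le1$, define

$$\mu_k=\min\{1,(\tau^2n_k)^{-1/(2k)}\},\qquad\rho_k=\max_{k\le j\le d}\mu_j,\qquad S=\sum_{k=1}^d\rho_k,$$

with $\mu_k=1$ when $n_k=0$. Sums of this form, and their relation to logarithmic integrals, are familiar from the Denjoy–Carleman theorem (Ref. 10). The next proof adapts that relation.

**Theorem 3.** For every $\ell\ge2$, every schedule and every $0<\tau\le1$:

(i) If $D\le S/220$, then $\mathcal E(\Lambda,D)\ge\tau^2/72$.

(ii) If $D\ge53S$ and $\rho_1\le1/24$, then $\mathcal E(\Lambda,D)\le C\tau^2$.

When $D\le1$, the second hypothesis of (ii) follows from the first.

*Proof.* For (i), put $g_k=(\mu_k/8)^k$ and

$$\Gamma(w)=1+\sum_{k=1}^d(-1)^{\lfloor k/2\rfloor}g_k(w^k+w^{-k}).$$

Then $\|\Gamma-1\|_{1/2}\le2/3$, so Eq. (8) holds with $|a_j|<1/2$. By symmetry we may take $b_j=a_j$. The $a_j$ are nonzero because $g_d>0$, and they are closed under conjugation. Also $\beta>0$, since $\Gamma(1)>0$. Define the real polynomial

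$$\Phi(w)=\sqrt\beta\prod_{\operatorname{Re}a_j>0}(w-a_j)\prod_{\operatorname{Re}a_j\le0}(1-a_jw).$$

It satisfies $\Phi(w)\Phi(1/w)=\Gamma(w)$. Hence $\|\phi\|=1$, $|\Phi|^2\le2$ on the circle, and $J(\phi)=\sum n_kg_k^2\le\tau^{-2}$. The term $k=1$ of Eq. (9) gives

$$D(\phi)\ge\frac{p_1-q_1}{\sqrt2}=\frac1{\sqrt2}\sum_j|\operatorname{Re}a_j|.\tag{10}$$

Write $\Gamma(w)=F(w+1/w)$, where $F$ is a real polynomial with zeros $\alpha_j=a_j+1/a_j$. Take $w=iy$ with $y\ge1$, and let $x=y-1/y$. The signs in $\Gamma$ were chosen so that

$$F(ix)=1+\sum_{k\text{ even}}g_k(y^k+y^{-k})+i\sum_{k\text{ odd}}g_k(y^k-y^{-k}).$$

Thus $1\le F(0)\le2$ and $|F(ix)|\ge F(0)$. Since $y^k-y^{-k}\ge x^k$, we also have $|F(ix)/F(0)|\ge(\mu_kx/16)^k$ for every $k$.

It follows that $\log|F(ix)/F(0)|\ge k$ whenever $x\ge16\mathrm e/\rho_k$. The $\rho_k$ are nonincreasing, so

$$\int_0^\infty\log\Big|\frac{F(ix)}{F(0)}\Big|\,\frac{dx}{x^2}\ge\sum_{k=1}^d\int_{16\mathrm e/\rho_k}^\infty\frac{dx}{x^2}=\frac S{16\mathrm e}.\tag{11}$$

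On the other hand, $|F(ix)/F(0)|^2=\prod_j|1+x^2/\alpha_j^2|$. We use the standard integral

$$\int_0^\infty x^{-2}\log|1+\zeta^2x^2|\,dx=\pi|\operatorname{Re}\zeta| .$$

It shows that the left side of Eq. (11) equals

$$\frac\pi2\sum_j\Big|\operatorname{Re}\frac1{\alpha_j}\Big|=\frac\pi2\sum_j\frac{(1+|a_j|^2)\,|\operatorname{Re}a_j|}{|1+a_j^2|^2}\le\frac{10\pi}9\sum_j|\operatorname{Re}a_j| .$$

By Eqs. (10) and (11), $D(\phi)\ge9S/(160\sqrt2\,\pi\mathrm e)>S/220$. Theorem 2 proves (i).

For (ii), let $D(\phi)\ge53S$, and suppose that $\kappa(\phi)<1/\tau$. Since every $\mu_k<1$, Eq. (4) supplies a $\psi$ with

$$\gamma_0=1,\qquad|\gamma_{\pm k}|\le k^2\mu_k^k\le(3\rho_k)^k .$$

With $r=12\rho_1\le1/2$, we have $\|\Gamma-1\|_r\le2/3$, and Lemma 1 applies.

For $0<y\le r$, Jensen's formula shows that the average of $\log|\Gamma|$ over $|w|=y$ is

$$\log|\beta|+\sum_j\log^+(|a_j|/y).$$

Taking $y=r$ gives $|\beta|\ge1/3$. On any of these circles, monotonicity of the $\rho_k$ gives

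$$|\Gamma(w)|\le\frac43+\sum_{k=1}^d4^{-k}\Big(\frac{12\rho_k}y\Big)^k\le\frac53\prod_{j=1}^d\max\Big\{1,\frac{12\rho_j}y\Big\}.$$

Therefore

$$\sum_j\log^+(|a_j|/y)\le\log5+\sum_j\log^+(12\rho_j/y).$$

Integrate over $0<y<r$, using $\int_0^\infty\log^+(x/y)\,dy=x$. The result is

$$\sum_j|a_j|\le12\rho_1\log5+12S\le32S .$$

Replacing $w$ by $1/w$ gives the same bound for the $b_j$. Hence $|p_k|,|q_k|\le2^{1-k}\cdot32S$, and Eq. (9) yields $D(\phi)\le32\sqrt{8/3}\,S<53S$. This is a contradiction.

Thus $\kappa(\phi)\ge1/\tau$. Also $N\ge n_d\ge24^{2d}\tau^{-2}$, so $\ell^4/N\le\tau^2$. Theorem 1 proves (ii). ∎

Two consequences may be noted. First, for fixed $\ell$ and $D>0$, a sequence of schedules has $\mathcal E\to0$ if and only if $n_k\to\infty$ for every $1\le k\le d$. Sufficiency follows from (ii). Necessity follows from Theorem 2 with $\Phi=(1-w^k)/\sqrt2$. In particular, reading every $q$th output fails for every $q\ge2$.

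Second, shortages at different lags accumulate. Any counts $n_1,\dots,n_d$ can be realized by widely separated pairs of readings. Take $n_k=\tau^{-2}(k/x)^{2k}$, where $1/\tau$ and $1/x$ are positive integers. If just one count had this value and the others tended to infinity, $S$ would tend to $x$. With all the counts at these values, $S=x(1+\frac12+\dots+\frac1d)$.

## 5. Consecutive Readings

For $N>d$ consecutive readings, $n_k=N-k$. The constant factor left open in Theorem 3 is raised to the power $2d$ when one solves for $N$. We now remove this loss. Define

$$G(r)=\frac{\sqrt2}\pi\Big(\sum_{k\text{ odd}}\frac{r^{2k}}{k^2}\Big)^{1/2},\qquad0<r\le1 .$$

The ratio $G(r)/r$ increases from $\sqrt2/\pi$ to $1/2$. So every $D$ with $0<D<d/2$ equals $d\,G(r)$ for exactly one $r<1$.

**Lemma 2.** If $r<1$, and $\Gamma(w)=\Phi(w)\Psi(1/w)$ has $\gamma_0=1$ and $\|\Gamma-1\|_r\le1/2$, then

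$$D(\phi)\le d\,G(r)+3r/(1-r)^2 .$$

*Proof.* Apply Lemma 1, and let $P_k=\sum_{j=1}^da_j^k$. The coefficient of $w^{-k}$ in $\log\Gamma$ is $-P_k/k$. The power series for the logarithm gives $\|\log\Gamma\|_r\le\log2$, so

$$\sum_{k\ge1}|P_k|r^{-k}/k<1 .$$

Introduce the positive Poisson kernels

$$\Pi_j(\omega)=1+2\operatorname{Re}\sum_{k\ge1}(a_j/r)^k\mathrm e^{-ik\omega}\tag{12}$$

and the change of variable

$$t(\omega)=\omega+\frac2d\operatorname{Re}\sum_{k\ge1}\frac{iP_k}{kr^k}\mathrm e^{-ik\omega}.$$

Then $t'=d^{-1}\sum_j\Pi_j>0$ and $|t(\omega)-\omega|\le2/d$. Define a periodic function $0\le f\le1$ and its coefficients by

$$f(t(\omega))=\frac{\sum_{j\in I_1}\Pi_j(\omega)}{\sum_{j=1}^d\Pi_j(\omega)},\qquad f_k=\frac1{2\pi}\int_0^{2\pi}\mathrm e^{ikt}f(t)\,dt .$$

The measure $\sum_{j\in I_1}\Pi_j\,d\omega/2\pi$ has mass at most $d$. Against it, $\mathrm e^{ik\omega}$ integrates to $p_kr^{-k}$, and $\mathrm e^{ikt(\omega)}$ integrates to $d\,f_k$. Hence

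$$|p_k-d\,r^kf_k|\le2kr^k.\tag{13}$$

Suppose $f$ is not constant, and put $\alpha=\pi f_0\in(0,\pi)$. The function $f_0+2\sum_{k\ge1}f_kz^k$ maps the unit disk into the strip $0<\operatorname{Re}z<1$. It is therefore subordinate to the conformal map onto that strip given by

$$\frac\alpha\pi+\frac2\pi\sum_{k\ge1}\frac{\sin k\alpha}kz^k .$$

Littlewood's subordination theorem (Ref. 11) states that composing an analytic function with an analytic self-map of the disk fixing zero cannot increase its mean square on $|z|=r$. Consequently,

$$\sum_{k\ge1}r^{2k}|f_k|^2\le\frac1{\pi^2}\sum_{k\ge1}\frac{r^{2k}\sin^2k\alpha}{k^2}\le\frac{G(r)^2}2 .$$

For the last step, the derivative of the middle expression in $\alpha$ is $-\pi^{-2}\arg(1-r^2\mathrm e^{2i\alpha})$. This has the sign of $\sin2\alpha$, so the maximum is at $\alpha=\pi/2$. The resulting bound is trivial when $f$ is constant.

Equation (13) now gives

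$$\Big(\sum_k|p_k|^2\Big)^{1/2}\le\frac{d\,G(r)}{\sqrt2}+\frac{2r}{(1-r)^2}.$$

The same argument applies to the $q_k$, and Eq. (9) completes the proof. ∎

**Theorem 4.** Fix $r_0<1$. There are constants $c,C>0$, depending only on $K$ and $r_0$, such that the following hold for all $\ell\ge2$ and $0<r\le r_0$.

(i) Every schedule satisfies

$$\mathcal E(\Lambda,d\,G(r))\ge c\min\{1,r^{-2d}/n_d\}.$$

(ii) If $n_k\ge n_d\ge1$ for $1\le k\le d$, as for $N>d$ consecutive readings, then

$$\mathcal E(\Lambda,d\,G(r))\le C\min\{1,r^{-2d}/n_d\}.$$

(iii) For the schedules in (ii) and any $\theta>1/2$, we have $\mathcal E(\Lambda,\theta d)\le C'\ell^4/n_d$, where $C'$ depends only on $K$ and $\theta$.

*Proof.* Put $L=19/(1-r_0)^2$.

For (i), we use one of Huffman's impulse-equivalent sequences (Ref. 12). Let $\zeta$ run over the $d$th roots of unity. For $0<x\le1$, let $\phi^{(x)}$ be the coefficient vector of the real polynomial

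$$\Phi_x(w)=(1+x^{2d})^{-1/2}\prod_{\operatorname{Re}\zeta>0}(w-x\zeta)\prod_{\operatorname{Re}\zeta\le0}(1-x\zeta w).\tag{14}$$

Then

$$\Phi_x(w)\Phi_x(1/w)=1-\frac{x^d}{1+x^{2d}}(w^d+w^{-d}).$$

So $\|\phi^{(x)}\|=1$, $|\Phi_x|^2\le2$ on the circle, and $J(\phi^{(x)})\le n_dx^{2d}$.

For $x<1$, Eq. (9) holds with

$$p_k=x^k\sum_{\operatorname{Re}\zeta>0}\zeta^k,\qquad q_k=x^k\sum_{\operatorname{Re}\zeta\le0}\zeta^k.$$

The sum of a function over $d$ equally spaced points of the circle differs from $d$ times its average by at most its total variation. The function equal to $\mathrm e^{ik\omega}$ on a half circle and zero elsewhere has variation $\pi k+2\le6k$. The two sums above are therefore within $6k$ of $\pm d\sin(k\pi/2)/(\pi k)$. The triangle inequality gives

$$D(\phi^{(r)})\ge d\,G(r)-\frac{6\sqrt2\,r}{(1-r)^2}\ge(d-L)G(r).$$

Also $D(\phi^{(r)})\ge p_1\ge r\ge2G(r)$. Let $\lambda=1+2L^2/d$. Using the first bound when $d\ge2L$, and the second otherwise, we obtain $\lambda D(\phi^{(r)})\ge d\,G(r)$.

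Now take $x=\min\{1,\lambda r\}$. If $x<1$, Eq. (9) gives $D(\phi^{(x)})\ge\lambda D(\phi^{(r)})$. If $x=1$, the distortion is infinite. In both cases,

$$D(\phi^{(x)})\ge d\,G(r),\qquad J(\phi^{(x)})\le\mathrm e^{4L^2}n_dr^{2d}.$$

Theorem 2 proves (i).

For (ii), let $D(\phi)\ge d\,G(r)$ and put $r'=r/(1+2L/d)$. Then

$$d\,G(r')+\frac{3r'}{(1-r')^2}\le(d+L)G(r')<d\,G(r).$$

By Lemma 2, every $\psi$ with $\gamma_0=1$ has $\|\Gamma-1\|_{r'}>1/2$. For $1\le k\le d$,

$$(r')^{-k}\le\mathrm e^{2L}r^{-d}r_0^{\,d-k}\le Cr^{-d}(\ell-k)^{-2}.$$

Comparison with Eq. (4) gives $\kappa(\phi)\ge c\sqrt{n_d}\,r^d$. Since $\ell^4\le Cr_0^{-2d}\le Cr^{-2d}$ and $N\ge n_d$, Theorem 1 and the trivial bound $4K^2$ prove (ii).

For (iii), suppose $\gamma_0=1$ and $\eta=\|\Gamma-1\|_1<1$. Apply Lemma 1 with $r=1$. The coefficient of $w^{-k}$ in $w\Gamma'/\Gamma$ is $P_k$, so

$$\sum_k|P_k|\le\|w\Gamma'/\Gamma\|_1\le\frac{d\eta}{1-\eta}.$$

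The kernels in Eq. (12), with $r=1$, thus have sum at most $d_1=d(1+\eta)/(1-\eta)$. The function $\sum_{j\in I_1}\Pi_j$ takes values in $[0,d_1]$, so its variance $2\sum_k|p_k|^2$ is at most $d_1^2/4$. The same holds for the $q_k$. Hence $D(\phi)\le d_1/2$.

If $D(\phi)\ge\theta d$, every $\psi$ with $\gamma_0=1$ must therefore have $\|\Gamma-1\|_1\ge(2\theta-1)/(2\theta+1)$. It follows that

$$\kappa(\phi)\ge\frac{2\theta-1}{2\theta+1}\cdot\frac{\sqrt{n_d}}{\ell^2},$$

and Theorem 1 proves (iii). ∎

For fixed $D$ and $d\to\infty$, the equation $D=d\,G(r)$ gives

$$r^{-2d}=\Big(\frac{\sqrt2\,d}{\pi D}\Big)^{2d}\Big(1+\frac{r^4}9+\cdots\Big)^d .$$

The last factor tends to one because $r=O(1/d)$. This proves Eq. (1). Since $n_d\le N$ always, part (i) shows that no schedule improves its order.

## 6. An Example

Holmes simulated a system of ten taps with white Gaussian input, using 40,000 samples. One of his runs had an input signal-to-noise ratio of 0 dB. We keep that length, input and ratio, and add output noise of unit variance. The system is given by Eq. (14) with $d=9$ and $x=1/4$. To three decimals,

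$$\phi=(-0.001,\ 0.011,\ -0.061,\ 0.229,\ -0.538,\ 0.546,\ 0.557,\ 0.211,\ 0.042,\ 0.004).$$

This system is far from a pure delay: no tap carries a third of its energy, and $D(\phi)\approx1.02$. Yet its autocorrelation vanishes at lags 1 through 8, and has magnitude below $4^{-9}$ at lag 9.

Under any schedule with

$$N\le4^{18}\approx6.9\times10^{10},$$

we therefore have $J(\phi)\le1$. By the proof of Theorem 2, the models $\lambda=1$ and $\lambda=4/3$ of Eq. (7) are then within total variation distance $12^{-1/2}$. Every test between them has an error probability above $1/3$ under one of the two, although their gains differ by 2.5 dB.

## 7. Conclusions

Under Conditions (a)–(d), the noise variance required by Holmes's second algorithm cannot be dispensed with if his output schedule is kept. For systems whose distortion is bounded away from zero, uniform consistency without that variance is possible exactly when every lag from 1 to $\ell-1$ occurs increasingly often between readings. For distortion at most one, the sum $S$ of Theorem 3 measures what a finite schedule can resolve, up to constant factors.

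Even the best schedule is costly. At fixed distortion $D$ and large memory, the number of readings needed for a small fixed error is of order $(\sqrt2\,d/\pi D)^{2d}$, whereas polynomially many suffice when the input noise variance is known. For distortion $\theta d$, the cost changes from exponential to polynomial as $\theta$ passes $1/2$. The case $\theta=1/2$ is not settled here.

These are worst-case statements, and the hard models are Gaussian. A particular system or a non-Gaussian input may be much easier. The estimate attaining the upper bounds is a batch procedure, and the constants have not been optimized.
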